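\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Sch}{\mathbf{S}}
\newcommand{\Scht}{\mathbf{T}}
\newcommand{\ra}{\rightarrow}
\newcommand{\pred}[1]{\mathit{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\chase}{\mathrm{chase}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\inst}{\mathrm{inst}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\homo}{\stackrel{\mathsf{hom}}{\ra}}
\newcommand{\twoexp}{\textsc{2ExpTime}}
\newcommand{\threeexp}{\textsc{3ExpTime}}

\begin{document}
\sloppy

\title{Containment of Schema Mappings\\ without Chase Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A schema mapping consists of source-to-target dependencies and target
dependencies. A mapping $M$ is contained in a mapping $M'$ if, on all source
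instances and for all conjunctive queries over the target schema, every
certain answer under $M$ is a certain answer under $M'$. Cal\`{\i} and Torlone
proved that containment is decidable for mappings given by LAV
tuple-generating dependencies (TGDs), provided that the chase under $M$ is
finite. They conjectured that this proviso can be dropped. We prove the
conjecture and show that the problem is \twoexp-complete. More generally, we
consider mappings given by constant-free TGDs, of unbounded arity, whose
target TGDs are frontier-guarded. For these, containment is \twoexp-complete
if the target TGDs of $M$ are LAV, \threeexp-complete if the source-to-target
TGDs of $M'$ are frontier-guarded, and undecidable if neither restriction is
imposed.
\end{abstract}

\section{Introduction}

Moving data between independently designed databases requires a description of
how their schemas are related. In \emph{data exchange}~\cite{FKMP05} this
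description is a \emph{schema mapping}. Its source-to-target dependencies say
which target facts are required by the source data, and its target
dependencies constrain the target itself. A query over the target returns its
\emph{certain answers}, which are those that hold in all admissible target
instances. They can be read off the \emph{chase}, the instance obtained by
enforcing the dependencies one after another.

Suppose, for example, that the source has a relation $\pred{product}$, and
that the target relation $\pred{update}(\pred{Product},\pred{Old},\pred{New})$
records the replacement of one version of a product by another. Consider the
following tuple-generating dependencies (TGDs):
\[
\begin{array}{lrcl}
\sigma_1: & \pred{product}(X) &\ra& \exists Y\exists Z\ \pred{update}(X,Y,Z),\\
\sigma_2: & \pred{update}(X,Y,Z) &\ra& \exists W\ \pred{update}(X,W,Y),\\
\sigma_3: & \pred{update}(X,Y,Z) &\ra& \exists W\ \pred{update}(X,Z,W).
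\end{array}
\]
They are \emph{LAV} TGDs, that is, each has one atom in its body. Under
$\{\sigma_1,\sigma_2\}$ the chase gives each product a history that is
infinite towards the past. Under $\{\sigma_1,\sigma_3\}$ the history is
infinite towards the future. A conjunctive query sees only a finite part of a
history, so it cannot tell the two mappings apart.

To replace one mapping by another, we need to recognise such situations. A
mapping $M$ is \emph{contained} in $M'$ if every certain answer under $M$ is
also one under $M'$, whatever the source instance and the conjunctive query.
Mutual containment is the conjunctive-query equivalence of Fagin et
al.~\cite{FKNP08}, who proved it undecidable in the presence of full target
TGDs; see~\cite{PiSS13} for further results. Cal\`{\i} and
Torlone~\cite{CaTo13} showed that containment is decidable when all
dependencies are LAV TGDs and the chase under $M$ of certain ``dummy'' source
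instances is finite. The latter condition fails in the example above. Citing a
communication by Gottlob and Marnette, they conjectured that it is
unnecessary.

Later work has studied the same question for ontologies, where queries may in
addition be confined to some of the predicates. The question is decidable for
several Horn description logics, whose predicates are at most
binary~\cite{BKRWZ16,JLMS20}. The work closest to ours is by Jung, Lutz and
Marcinkowski~\cite{JuLM22}. They give a \threeexp\ algorithm for TGDs whose
body and head share only one variable, and they prove undecidability for TGDs
with at most one body atom. Their undecidability proof relies on predicates
that are hidden from queries, so it does not refute the conjecture: in data
exchange, queries may use the whole target schema. As far as we know, the
conjecture has remained open.

In this paper we prove the conjecture, extend it to much larger classes of
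mappings, and determine the exact complexity. Let $M$ and $M'$ be given by
constant-free TGDs, and let their target TGDs be \emph{frontier-guarded}. This
class includes the LAV TGDs, the guarded TGDs and the frontier-one TGDs
of~\cite{JuLM22}. We assume nothing about termination, and arities are part of
the input. Deciding whether $M$ is contained in $M'$ is then
\begin{itemize}
\item \twoexp-complete if the target TGDs of $M$ are LAV, and hard already in
  the all-LAV setting of~\cite{CaTo13};
\item \threeexp-complete if the source-to-target TGDs of $M'$ are
  frontier-guarded;
\item undecidable if neither restriction is imposed.
\end{itemize}
The algorithms exploit the absence of hidden predicates. The values that one
chase step passes to the next occur together in a target atom, so their images
under a homomorphism occur together too. This allows a tree automaton to
follow the chase of $M$ inside a solution of $M'$. We then have to decide
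whether this process gets stuck within a \emph{bounded} number of steps.

Section~\ref{sec:prelim} fixes notation and recalls the tools that we use.
Section~\ref{sec:cont} develops the containment test and proves the matching
lower bounds. Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basics}

A \emph{schema} is a finite set of predicates. An \emph{instance} $C$ is a
finite or countable set of atoms whose arguments, called \emph{values}, are
constants or labelled nulls. We write $\val(C)$ for its set of values, and
$\var(A)$ for the set of variables of a set of atoms $A$. Conjunctions are
identified with sets of atoms, and variables are used as values when
convenient. A \emph{match} of $A$ in $C$ is a map $h$ on the arguments of $A$
with $h(A)\subseteq C$. A match may move constants. If it fixes them, it is a
\emph{homomorphism}, and we write $A\homo C$.

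A \emph{TGD} is a constant-free sentence
$\phi(\bar X,\bar Z)\ra\exists\bar Y\,\psi(\bar X,\bar Y)$, with universal
quantifiers omitted, whose \emph{body} $\phi$ and \emph{head} $\psi$ are
nonempty conjunctions of atoms. Its \emph{frontier} is the set of variables
occurring in both. The TGD is \emph{full} if $\bar Y$ is empty, \emph{LAV} if
its body is one atom, \emph{guarded} if some body atom contains all body
variables, and \emph{frontier-guarded} if some body atom contains the
frontier. In a frontier-guarded TGD we fix one such atom, the \emph{guard},
and call the other body atoms \emph{side atoms}.

A \emph{trigger} in $C$ is a pair $(\sigma,h)$, where $\sigma$ is a TGD and
$h$ is a match of its body in $C$. Applying it \emph{produces} the image of
the head under $h$, with fresh nulls for the existential variables. The
instance $\chase_\Sigma(D)$ is the limit of a sequence that starts from $D$
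and applies every trigger that arises exactly once. We shall often use the
following standard property.
\begin{description}
\item[(Ext)] Every match of an instance of the chase sequence in a model of
  $\Sigma$ extends to a match of $\chase_\Sigma(D)$ in that model.
\end{description}
Given a finite $D$, a finite set $\Sigma$ of frontier-guarded TGDs, a
conjunctive query (CQ) $q$ and a tuple $\bar a$ of values of $D$, one can
decide in \twoexp\ whether $\chase_\Sigma(D)\models q(\bar a)$~\cite{BMRT11}.

We also use two-way alternating parity automata on labelled infinite binary
trees, which we simply call \emph{automata}. Emptiness of an automaton with
$k$ states is decidable in time $2^{\poly(k)}$ times a polynomial in the size
of its transition table~\cite{Vard98}. If an automaton accepts some tree, it
accepts a \emph{regular} tree, that is, one with finitely many subtrees up to
isomorphism~\cite{Rabi72,Vard98}. The root of a tree is denoted by
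$\varepsilon$, and we assume that labels indicate whether a node is the root.

\subsection{Schema mappings}

\begin{definition}
A \emph{schema mapping} $M=(\Sch,\Scht,\Sigma_{st},\Sigma_t)$ consists of
disjoint source and target schemas $\Sch$ and $\Scht$, a finite set
$\Sigma_{st}$ of \emph{s-t TGDs}, with bodies over $\Sch$ and heads over
$\Scht$, and a finite set $\Sigma_t$ of frontier-guarded TGDs over $\Scht$.
\end{definition}

The s-t TGDs are thus unrestricted unless we say otherwise. A \emph{source
instance} $I$ is a finite instance of $\Sch$ without nulls. A \emph{solution}
for $I$ under $M$ is a possibly infinite instance $J$ of $\Scht$ with
$I\cup J\models\Sigma_{st}\cup\Sigma_t$. For a CQ $q$ over $\Scht$, the set
$\cert(q,I,M)$ of \emph{certain answers} consists of the tuples of constants
that satisfy $q$ in all solutions. Let $U_M(I)$ be the target part of
$\chase_{\Sigma_{st}\cup\Sigma_t}(I)$. It is a solution, and by (Ext) it has a
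homomorphism to every solution. Hence a tuple $\bar c$ of constants is a
certain answer if and only if $U_M(I)\models q(\bar c)$.

\section{Containment and Equivalence under an Infinite Chase}
\label{sec:cont}

\subsection{Definitions and preliminary results}

Throughout, $M=(\Sch,\Scht,\Sigma_{st},\Sigma_t)$ and
$M'=(\Sch,\Scht,\Sigma'_{st},\Sigma'_t)$ are schema mappings of total size
$\ell$, and $\Sigma'=\Sigma'_{st}\cup\Sigma'_t$.

\begin{definition}[\cite{FKNP08,CaTo13}]
We write $M\subseteq M'$ if $\cert(q,I,M)\subseteq\cert(q,I,M')$ for all
source instances $I$ and all CQs $q$ over $\Scht$. The mappings are
\emph{equivalent} if each is contained in the other.
\end{definition}

\begin{lemma}\label{lem:finite}
$M\subseteq M'$ if and only if $F\homo J'$ for every source instance $I$,
every finite $F\subseteq U_M(I)$ and every solution $J'$ for $I$ under $M'$.
\end{lemma}

\begin{proof}
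\emph{(Only if).} Read $F$ as a CQ, with answer variables in place of its
constants. The tuple of these constants is a certain answer under $M$, so it
is an answer in $J'$.
\emph{(If).} The image of a match of a CQ in $U_M(I)$ is a finite set $F$.
Compose the match with $F\homo J'$. \qed
\end{proof}

\begin{example}\label{ex:first}
Let $M$ and $M'$ be given by $\{\sigma_1,\sigma_2\}$ and
$\{\sigma_1,\sigma_3\}$ from the introduction. Both chases contain arbitrarily
long chains of updates for each product, so the mappings are equivalent.
However, for nonempty $I$ there is no homomorphism from $U_M(I)$ to
$U_{M'}(I)$, because the latter has no infinite backward chain.
\end{example}

This phenomenon is known from~\cite{BKRWZ16,JuLM22}. It shows that the
characterisation of containment by a homomorphism between entire chases,
stated in~\cite[Lemma~2 and Theorem~1]{CaTo13}, can fail when the chase under
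$M$ is infinite. We therefore work with Lemma~\ref{lem:finite}.

We next record what a part of an instance can contribute to the body of a
target TGD of $M$. Such types are a standard tool for guarded
rules~\cite{CaGK13,BMRT11}.

\begin{definition}
A \emph{piece} is a pair $(A,\eta)$, where $A$ is a nonempty set of side atoms
of one TGD of $\Sigma_t$ and $\eta$ is a partial map from $\var(A)$ to values.
It is \emph{over} $V$ if the range of $\eta$ is included in $V$. It
\emph{holds} in $C$ if $\eta$ extends to a match of $A$ in $C$. The
\emph{type} $\tp_C(V)$ is the set of pieces over $V$ that hold in $C$.
\end{definition}

If $\Sigma_t$ is LAV, there are no pieces, and all types are empty.

\begin{lemma}\label{lem:glue}
Let $W$ be the union of a family $(C_i)$ of models of $\Sigma_t$. For each
$i$, let $V_i\subseteq\val(C_i)$ contain all values that $C_i$ shares with
other members, and suppose that every piece over $V_i$ that holds in
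$\bigcup_{j\ne i}C_j$ holds in $C_i$. Then $W\models\Sigma_t$, and every piece
over $\val(C_i)$ that holds in $W$ holds in $C_i$.
\end{lemma}

\begin{proof}
Fix $i$, and let $h$ be a match in $W$ of a set $B$ of side atoms of one TGD.
We show that $B$ has a match in $C_i$ that agrees with $h$ on all variables
that $h$ sends into $\val(C_i)$. Let $A\subseteq B$ consist of the atoms whose
images are not in $C_i$; we may assume $A\neq\emptyset$. Let $\eta$ be the
restriction of $h$ to those variables of $A$ whose images lie in $\val(C_i)$.
These images also occur in other members, so $(A,\eta)$ is a piece over $V_i$
that holds in $\bigcup_{j\ne i}C_j$. It therefore has a match in $C_i$. Use
this match on $\var(A)$, and $h$ elsewhere.

This proves the second claim. For the first, take a trigger in $W$, choose $i$
such that $C_i$ contains the image of the guard, and apply the above to the
side atoms. We obtain a trigger in $C_i$ with the same frontier values, and
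its head is satisfied in $C_i$. \qed
\end{proof}

\subsection{A family of test queries}

We now describe the chase under $M$ by finitely many patterns, in the spirit
of the linearisation of guarded TGDs~\cite{GoMP14}. Reserve variables
$x_1,x_2,\dots$ that occur in no TGD.

\begin{definition}
A \emph{pattern} is a triple $p=(\sigma,g,\tau)$, where
$\sigma\in\Sigma_{st}\cup\Sigma_t$, $g$ maps the frontier of $\sigma$ onto
$\bar x=x_1,\dots,x_k$ for some $k\geq0$, and $\tau$ is a set of pieces over
$\bar x$. It is an \emph{s-t pattern} if $\sigma\in\Sigma_{st}$. Let $B_p$ and
$H_p$ be the body and the head of $\sigma$ after the substitution $g$. Let
$D_p$ consist of $H_p$ and, for each $(A,\eta)\in\tau$, a copy of $A$ in which
$\eta$ is applied and the remaining variables are made fresh. Finally, let
$C_p=\chase_{\Sigma_t}(D_p)$.
\end{definition}

The \emph{arguments} $\bar a=a_1,\dots,a_k$ of a trigger $(\sigma,h)$ are the
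distinct values that $h$ takes on the frontier, listed by first occurrence in
a fixed order of the frontier. The \emph{pattern of the trigger in} a target
instance $C$ is $(\sigma,g,\tau)$, where $g(X)=x_i$ if $h(X)=a_i$, and $\tau$
is $\tp_C(\bar a)$ with each $a_i$ renamed to $x_i$.

A \emph{call} of $p$ is a triple $(\beta,p',\bar z)$ such that $\beta\in H_p$
and some trigger of $\Sigma_t$ in $C_p$ sends its guard to $\beta$, has
pattern $p'$ in $C_p$, and has arguments $\bar z$. Since a guard contains the
frontier, \emph{all of $\bar z$ occurs in $\beta$}. The \emph{test queries} of
$p$ are defined by
\begin{equation}\label{eq:Q}
Q_p^0(\bar x)=\mathit{true},\qquad
Q_p^{n+1}(\bar x)=\exists\bar Y\Bigl(H_p\wedge
\bigwedge_{(\beta,p',\bar z)\text{ a call of }p}Q_{p'}^n(\bar z)\Bigr),
\end{equation}
where $\bar Y$ lists the existential variables of $\sigma$. For $n\ge1$,
$Q_p^n$ is a CQ over $\Scht$. An s-t pattern $p=(\sigma,g,\tau)$ is
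\emph{enabled} at $\bar c$ in $I$ if $\bar x\mapsto\bar c$ extends to a match
of $B_p$ in $I$ and turns every piece of $\tau$ into a piece that holds in
$U_M(I)$.

\begin{example}\label{ex:second}
The mapping $M$ of Example~\ref{ex:first} has one s-t pattern $p$, which is
enabled at $c$ when $\pred{product}(c)\in I$. It calls a pattern of
$\sigma_2$, and that pattern calls itself. Thus $Q_p^n(c)$ asks for a chain of
$n$ updates of $c$.
\end{example}

The next lemma says that the pattern of a chase step determines the type of
everything that the step produces.

\begin{lemma}\label{lem:local}
Let $C=U_M(I)$, and let $e$ be a trigger applied in this chase, with arguments
$\bar a$ and with pattern $p$ in $C$. Let $\iota$ be the injection on
$\var(H_p)$ that sends $\bar x$ to $\bar a$ and the existential variables to
the nulls created by $e$. A piece $(A,\eta)$ over $\var(H_p)$ holds in $C_p$
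if and only if $(A,\iota\circ\eta)$ holds in $C$.
\end{lemma}

\begin{proof}
\emph{(Only if).} By the definition of $p$, the map $\iota$ extends to a match
of $D_p$ in $C$, and by (Ext) to a match of $C_p$ in $C$.

\emph{(If).} Rename the values of $C_p$ so that $\bar x$ becomes $\bar a$ and
all other values are new nulls. Then $\tp_{C_p}(\bar a)=\tp_C(\bar a)$: one
inclusion has just been proved, and the other holds by the construction of
$D_p$. By Lemma~\ref{lem:glue}, $W=C\cup C_p$ satisfies $\Sigma_t$, so it is a
solution for $I$ under $M$. Consider the instance of the chase sequence
obtained just after applying $e$. Map it to $I\cup W$ by sending the nulls
created by $e$ to the corresponding values of $H_p$ in $C_p$, and fixing
everything else. By (Ext), this extends to a match $f$ of $C$ in $W$. Up to
the renaming, $f\circ\iota$ is the identity. Hence, if $(A,\iota\circ\eta)$
holds in $C$, then $(A,\eta)$ holds in $W$, and by Lemma~\ref{lem:glue} it
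holds in $C_p$. \qed
\end{proof}

We can now show that the test queries suffice.

\begin{theorem}\label{thm:char}
$M\not\subseteq M'$ if and only if there are a source instance $I$, an s-t
pattern $p$ enabled at some $\bar c$ in $I$, a solution $J'$ for $I$ under
$M'$, and a number $n$ such that $J'\not\models Q_p^n(\bar c)$.
\end{theorem}

\begin{proof}
\emph{(If).} We prove the following for all patterns $p$, by induction on $n$.
\begin{quote}
$(*)$ If $C\models\Sigma_t$ and $D_p$ has a match in $C$ sending $\bar x$ to
$\bar a$, then $C\models Q_p^n(\bar a)$.
\end{quote}
The case $n=0$ is trivial. For the step, extend the match to a match $f$ of
$C_p$ in $C$. If $(\beta,p',\bar z)$ is a call of $p$, then $D_{p'}$ has a
match in $C_p$ at $\bar z$, because $C_p$ satisfies the head of the
corresponding trigger and the pieces recorded in $p'$. Composing with $f$ and
using the induction hypothesis gives $C\models Q_{p'}^n(f(\bar z))$. So $f$
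witnesses $Q_p^{n+1}(\bar a)$.

If $p$ is enabled at $\bar c$ in $I$, then $(*)$ applies to $U_M(I)$ and
$\bar c$. Thus $\bar c$ is a certain answer to $Q_p^n$ under $M$, while $J'$
shows that it is not one under $M'$.

\emph{(Only if).} Fix $I$ and $J'$, and suppose that $J'\models Q_p^n(\bar c)$
for all $n$ whenever $p$ is enabled at $\bar c$ in $I$. By
Lemma~\ref{lem:finite}, it is enough to map every finite subset of $C=U_M(I)$
homomorphically to $J'$.

Arrange the triggers of the chase in a forest. The roots are the s-t triggers.
The parent of a target trigger is the first trigger that produced the image of
its guard. Fix $n$. We define a map $f$ from the top down, starting with the
identity on constants, and keep the following invariant: if a trigger of depth
$d\le n$ has arguments $\bar a$ and pattern $p$ in $C$, then
$J'\models Q_p^{n-d}(f(\bar a))$. It holds for the roots, since the pattern of
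a root is enabled at its arguments.

Let $e$ be such a trigger with $d<n$, and let $\iota$ be as in
Lemma~\ref{lem:local}. Send the nulls created by $e$ to witnesses for $\bar Y$
in~(\ref{eq:Q}). Then $f$ maps the atoms produced by $e$ into $J'$. Let $e'$
be a child of $e$, with arguments $\bar a'$ and pattern $p'$ in $C$. It sends
its guard to $\iota(\beta)$ for some $\beta\in H_p$. Its side atoms, if there
are any, together with the values of the guard variables occurring in them,
form a piece that holds in $C$. By Lemma~\ref{lem:local}, the same TGD has a
trigger in $C_p$ that sends the guard to $\beta$. This trigger has arguments
$\iota^{-1}(\bar a')$ and, by the same lemma, pattern $p'$. Hence
$(\beta,p',\iota^{-1}(\bar a'))$ is a call of $p$, and the invariant holds for
$e'$.

Every null is created by one trigger only, so $f$ is well defined. It is a
homomorphism on the atoms produced at depth less than $n$. For large $n$,
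these include any given finite subset of $C$. \qed
\end{proof}

To use the theorem we must recognise enabled patterns. Frontier-guarded TGDs
are known to admit Datalog rewritings~\cite{BaBC13}. We need one with few
variables per rule, so we give it explicitly. Regard a piece $(A,\eta)$ as a
fact whose predicate is determined by $A$ and the domain of $\eta$, and whose
arguments are the values of $\eta$. The Datalog program $\Pi$ has the
following rules.
\begin{enumerate}
\item[(R1)] $\pi\leftarrow B_p\wedge\tau$, for every s-t pattern
  $p=(\sigma,g,\tau)$ and every $\pi\in\tp_{C_p}(\bar x)$.
\item[(R2)] $(A,\mathrm{id}_{V'})\leftarrow
  \bigwedge_i(A_i,\mathrm{id}_{V\cap\var(A_i)})$, for every nonempty set $A$
  of side atoms of a TGD of $\Sigma_t$, every partition $(A_i)$ of $A$, and
  all $V'\subseteq V\subseteq\var(A)$ such that $V$ contains each variable
  occurring in two blocks.
\item[(R3)] $\pred{goal}_p(\bar x)\leftarrow B_p\wedge\tau$, for every s-t
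  pattern $p=(\sigma,g,\tau)$.
\end{enumerate}
Each rule has at most $\ell$ variables, and its head variables occur in its
body.

\begin{lemma}\label{lem:datalog}
$\Pi$ derives $\pred{goal}_p(\bar c)$ from $I$ if and only if $p$ is enabled
at $\bar c$ in $I$.
\end{lemma}

\begin{proof}
It suffices to show that the derived pieces are exactly the pieces over
$\val(I)$ that hold in $U_M(I)$. Rule (R2) is clearly sound. If the body of
(R1) is true at $\bar c$, then $D_p$, and hence $C_p$, has a match in $U_M(I)$
at $\bar c$. So (R1) is sound too.

Conversely, for each s-t trigger $e$ in $I$, with arguments $\bar c_e$, form a
pattern $p_e$ as above, but take for $\tau$ the \emph{derived} pieces over
$\bar c_e$. Let $C_e$ be a copy of $C_{p_e}$ with $\bar c_e$ in place of
$\bar x$ and private nulls as its other values. Put $W=\bigcup_eC_e$.

Suppose that a piece $(A,\eta)$ over $\val(I)$ holds in $W$ through a match
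$h$. Partition $A$ by assigning each atom to some $C_e$ that contains its
image, and let $V$ be the set of variables that $h$ sends to constants. Every
variable shared by two blocks is in $V$. The block assigned to $C_e$, with the
restriction of $h$ to its variables in $V$, is a piece over $\bar c_e$ that
holds in $C_e$. It is therefore derived by (R1). Then (R2) derives $(A,\eta)$.

In particular, a piece over $\bar c_e$ that holds in $W$ is derived, and so it
holds in $C_e$ by the choice of $p_e$. By Lemma~\ref{lem:glue},
$W\models\Sigma_t$. Since $W$ also satisfies the head of every s-t trigger, it
is a solution, and $U_M(I)\homo W$. Every piece over $\val(I)$ that holds in
$U_M(I)$ thus holds in $W$, and is derived. \qed
\end{proof}

\subsection{An automata-based test for containment}

The condition of Theorem~\ref{thm:char} quantifies over $I$, $J'$ and $n$. We
handle $I$ and $J'$ by encoding them in a tree, as is customary when the
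queries are part of the input (see, e.g.,~\cite{BaBP18}). The quantifier over
$n$ needs a separate argument, with which we begin.

A \emph{local program} has finitely many \emph{states}, some of which are
\emph{marked}. For each tree label, it has a finite set of rules
$s\leftarrow(d_1,s_1),\dots,(d_m,s_m)$, where $m\ge0$, $s$ and the $s_i$ are
states, and each $d_i$ is one of the directions \emph{stay}, \emph{up},
\emph{left} and \emph{right}. Rules that use \emph{up} are omitted at the
root. A \emph{position} in a tree is a pair $(v,s)$ of a node and a state, and
it is marked if $s$ is. The rules \emph{for} $(v,s)$ are those with head $s$
for the label of $v$. Their \emph{premises} are the positions $(v_i,s_i)$,
where $v_i$ is reached from $v$ in direction $d_i$.

Let $L_0$ be the set of all positions. Let $L_{n+1}$ be the least set that
contains
\begin{itemize}
\item each unmarked position having a rule with all premises in $L_{n+1}$, and
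\item each marked position having a rule with all premises in $L_n$.
\end{itemize}
Then $L_0\supseteq L_1\supseteq\cdots$. A program without marked states is
just an automaton that accepts by finite runs. For such a program, both
membership and non-membership in $L_1$ can be tested by automata with the same
states.

The next lemma is closely related to boundedness results for cost automata and
pushdown games~\cite{BCCV15,ChFi13}, and the backward walks in its proof are
akin to the backward strategies of~\cite{BKRWZ16}. We give a direct proof that
needs only ordinary automata.

\begin{lemma}\label{lem:bound}
Given a local program with a state $s_0$ and an automaton $\mathcal B$, each
with at most $k$ states, one can decide whether $\mathcal B$ accepts a tree in
which $(\varepsilon,s_0)\notin L_n$ for some $n$. The time needed is
$2^{\poly(k)}$ times a polynomial in the size of the input.
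\end{lemma}

\begin{proof}
A \emph{certificate} for a tree is a directed graph on a set of positions that
contains $(\varepsilon,s_0)$. Its edges must join positions at equal or
adjacent nodes. For every vertex $y$ and every rule for $y$, some edge must
lead from $y$ to a premise of that rule. The \emph{weight} of a walk is its
number of occurrences of marked vertices. A certificate is \emph{bounded} if
the weights of its finite walks are bounded. It is \emph{tame} if no forward
walk $y_0\ra y_1\ra\cdots$ and no backward walk $\cdots\ra y_1\ra y_0$ has
infinite weight. Bounded certificates are tame.

\smallskip\noindent
\emph{Step 1: $(\varepsilon,s_0)\notin L_n$ for some $n$ if and only if there
is a bounded certificate.}
In any certificate, every vertex $y\in L_n$ starts a walk of weight at least
$n$. This follows by induction on $n$ and then on the derivation of
$y\in L_n$: follow an edge to a premise of the rule that derives $y$. So a
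bounded certificate excludes $(\varepsilon,s_0)$ from some $L_n$.

Conversely, let $(\varepsilon,s_0)\notin L_n$, and take as vertices all
positions outside $L_n$. The \emph{rank} of a vertex $y$ is the least $m$ with
$y\notin L_m$. Every rule for $y$ has a premise of at most the same rank, and
of smaller rank if $y$ is marked. Draw an edge to such a premise. All walks
then have weight at most $n$.

\smallskip
We represent a certificate by extending the label of each node $v$ with the
vertices at $v$, the edges among them, and the edges between them and the
vertices at the parent of $v$.

\smallskip\noindent
\emph{Step 2: a tame certificate whose extended tree is regular is bounded.}
Suppose that it is unbounded. By tameness no cycle contains a marked vertex,
so there are simple paths of arbitrarily large weight. Let $P_0$ be one of
them, and let $v_0$ be the highest node that it visits. Given a subpath $P_i$
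lying in the subtree of $v_i$, delete its at most $k$ vertices at $v_i$. At
most $k+1$ subpaths remain, each lying in the subtree of a child of $v_i$. Let
$P_{i+1}$ be one of greatest weight, and let $v_{i+1}$ be that child. Stop
when nothing remains.

The weights $w_i$ of the $P_i$ satisfy $w_{i+1}\le w_i\le k+(k+1)w_{i+1}$, and
the last one is at most $k$. Hence the number of distinct weights tends to
infinity with $w_0$. By induction, $P_i$ begins either with the first vertex
of $P_0$ or with a vertex at $v_i$. Likewise, it ends either with the last
vertex of $P_0$ or with a vertex at $v_i$. Give $i$ a colour consisting of
\begin{itemize}
\item the isomorphism type of the extended subtree at $v_i$;
\item the first state of $P_i$, or $\bot$ if $P_i$ begins with the first
  vertex of $P_0$;
\item the last state of $P_i$, or $\bot$ if $P_i$ ends with the last vertex of
  $P_0$.
\end{itemize}
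There are finitely many colours. If $w_0$ is large, there are thus $i<j$ of
the same colour with $w_i>w_j$. Write $v_j=v_iu$. The extended subtrees at the
nodes $v_iu^r$, for $r\ge0$, are all isomorphic.

Some marked vertex of $P_i$ comes before or after $P_j$. In the first case the
second component of the colour is a state $s$, and $P_i$ contains a walk from
$(v_i,s)$ to $(v_iu,s)$ with a marked vertex before its end. This walk stays
in the subtree of $v_i$. It can therefore be copied to a walk from
$(v_iu^r,s)$ to $(v_iu^{r+1},s)$ for every $r$, and the copies form a forward
walk of infinite weight. In the second case the third component is a state
$s$, and we similarly get walks from $(v_iu^{r+1},s)$ to $(v_iu^r,s)$ that
form a backward walk of infinite weight. Both cases contradict tameness.

\smallskip\noindent
\emph{Step 3: the algorithm.}
Build an automaton on extended trees that runs $\mathcal B$ and checks that
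the extension is a tame certificate. Being a certificate is a local condition.
To check tameness, the automaton starts at every vertex, universally follows
all edges forwards, and separately follows all edges backwards, requiring that
marked vertices are met only finitely often. To cross an edge to a child, it
remembers the two states involved and inspects the label on arrival. This
takes $O(k^2)$ states, and the alphabet grows by a factor $2^{O(k^2)}$.

If a tree as in the statement exists, this automaton is nonempty by Step~1. If
the automaton is nonempty, it accepts a regular tree, and Steps~2 and~1 yield
a tree as in the statement. So one emptiness test suffices. \qed
\end{proof}

We now encode instances. Fix $2\ell$ \emph{names}. A \emph{code} is an
infinite binary tree $t$ in which each node $v$ is labelled with a set $N_v$
of names and a set $F_v$ of $(\Sch\cup\Scht)$-atoms over $N_v$. Two
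occurrences of a name denote the same value exactly when the name is present
at all nodes on the path between them. Different names denote different
values. A node $v$ \emph{lists} the atoms denoted by $F_v$, and $\inst(t)$ is
the set of all listed atoms. For a tuple $\bar a$ over $N_v$, we write
$\bar a^v$ for the tuple of values that it denotes at $v$.

Suppose that each node of a countable rooted tree carries a \emph{bag} of at
most $\ell$ values and a set of atoms over that bag, and that the bags
containing any given value form a connected set. Then the union of the atoms
is isomorphic to $\inst(t)$ for some code $t$. Indeed, replace each node by a
path of nodes with the same bag, the first of which lists the atoms, and hang
its children off this path. Pad with empty labels, and choose names from the
top down, giving each new value a name that is not used at the parent.

The test queries are evaluated on codes by a local program $\mathcal P$. Its
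unmarked states are the triples $\langle p,A,\eta\rangle$, where $p$ is a
pattern, $\emptyset\ne A\subseteq H_p$, and $\eta$ is a partial map from
$\var(A)$ to names. We abbreviate $\langle p,H_p,\bar x\mapsto\bar a\rangle$
to $\langle p,\bar a\rangle$. For each state of this form there is also a
marked state $[p,\bar a]$. The rules at a node $v$ are given below. A rule is
present only if all its names belong to $N_v$, and the direction is
\emph{stay} unless shown.
\begin{description}
\item[Bind.] $\langle p,A,\eta\rangle\leftarrow\langle p,A,\eta'\rangle$, if
  $\eta'$ extends $\eta$.
\item[Split.] $\langle p,A_1\cup A_2,\eta\rangle\leftarrow
  \langle p,A_1,\eta|_{\var(A_1)}\rangle,\langle p,A_2,\eta|_{\var(A_2)}\rangle$,
  if $\eta$ is defined on $\var(A_1)\cap\var(A_2)$.
\item[Move.] $\langle p,A,\eta\rangle\leftarrow(d,\langle p,A,\eta\rangle)$,
  for any direction $d$.
\item[Check.] $\langle p,\{\beta\},\eta\rangle\leftarrow
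  [p_1,\eta(\bar z_1)],\dots,[p_m,\eta(\bar z_m)]$, if $\eta$ is total,
  $\eta(\beta)\in F_v$, and the $(\beta,p_i,\bar z_i)$ are all the calls of
  $p$ with first component $\beta$.
\item[Call.] $[p,\bar a]\leftarrow\langle p,\bar a\rangle$.
\end{description}
The Check rule is well defined because each $\bar z_i$ occurs in $\beta$. This
is where it matters that no target atom is hidden from queries.

\begin{lemma}\label{lem:eval}
For every code $t$, node $v$, pattern $p$ and tuple $\bar a$ over $N_v$, we
have $(v,\langle p,\bar a\rangle)\in L_n$ if and only if
$\inst(t)\models Q_p^n(\bar a^v)$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Assume the statement for $n$. By the Call rule,
$(v,[p,\bar a])\in L_{n+1}$ if and only if $Q_p^n(\bar a^v)$ holds. We show,
for $\eta$ with range in $N_v$, that
$(v,\langle p,A,\eta\rangle)\in L_{n+1}$ if and only if the assignment denoted
by $\eta$ at $v$ extends to a match $h$ of $A$ in $\inst(t)$ such that
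$Q_{p'}^n(h(\bar z))$ holds for every call $(\beta,p',\bar z)$ of $p$ with
$\beta\in A$. Taking $A=H_p$ then gives the statement for $n+1$.

\emph{(Only if).} Each rule preserves this property. For Move, note that the
premise is itself derived by a rule. Its names are therefore present at the
neighbouring node, where they denote the same values.

\emph{(If).} For each $\beta\in A$ choose a node $v_\beta$ that lists
$h(\beta)$. We use induction on the largest distance from $v$ to a node
$v_\beta$. Bind all variables whose images have a name at $v$. Put each
$\beta$ with $v_\beta=v$ in a group of its own, and group the other atoms by
the neighbour of $v$ that lies towards $v_\beta$. The nodes at which a value
has a name are connected, so every variable shared by two groups is now bound.
We can thus split $A$ into the groups. The groups located at $v$ are derived
by Check. Each other group is moved to its neighbour, where its bound values
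keep their names by connectedness, and where the induction hypothesis applies.
\qed
\end{proof}

We are ready for the decision procedure.

\begin{theorem}\label{thm:upper}
For schema mappings with frontier-guarded target TGDs, $M\subseteq M'$ is
decidable
\begin{enumerate}
\item[(a)] in \twoexp, if $\Sigma_t$ is LAV;
\item[(b)] in \threeexp, if $\Sigma'_{st}$ is frontier-guarded.
\end{enumerate}
\end{theorem}

\begin{proof}
For each s-t pattern $p$ and each tuple $\bar a$ of names of the right length,
we build an automaton $\mathcal B_{p,\bar a}$. It accepts a code if $\bar a$
is over $N_\varepsilon$ and the following conditions hold.
\begin{enumerate}
\item[(i)] The fact $\pred{goal}_p(\bar a)$ is derived at the root by the
  following unmarked local program. Its states are this fact and the pieces
  over names. Its rules at $v$ are the instances over $N_v$ of the rules of
  $\Pi$ for these states whose source atoms belong to $F_v$, with those atoms
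  deleted, together with Move rules as in $\mathcal P$.
\item[(ii)] For every node $v$, every TGD of $\Sigma'$ and every assignment of
  its frontier to values named at $v$, if the assignment extends to a match of
  the body in $\inst(t)$, then it extends to a match of the head.
\item[(iii)] In case (a), only the root lists source atoms.
\end{enumerate}
The matches in (ii) are detected by the rules Bind, Split, Move and Check,
without any calls, exactly as in Lemma~\ref{lem:eval}. Hence
$\mathcal B_{p,\bar a}$ needs only $2^{\poly(\ell)}$ states. We claim that
$M\not\subseteq M'$ if and only if some $\mathcal B_{p,\bar a}$ accepts a code
$t$ with $\inst(t)\not\models Q_p^n(\bar a^\varepsilon)$ for some $n$.

\emph{(If).} The frontier values of any trigger of $\Sigma'$ in $\inst(t)$ are
named at a common node. This is the root for s-t triggers in case (a), and a
node listing the image of the guard otherwise. So (ii) gives
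$\inst(t)\models\Sigma'$. By (i), $\Pi$ derives
$\pred{goal}_p(\bar a^\varepsilon)$ from a finite set $I$ of source atoms of
$\inst(t)$. Regard the values of $I$ as constants and all other values as
nulls. The target part of $\inst(t)$ is then a solution for $I$ under $M'$.
Lemma~\ref{lem:datalog} and Theorem~\ref{thm:char} give $M\not\subseteq M'$.

\emph{(Only if).} Take $I,p,\bar c,J',n$ as in Theorem~\ref{thm:char}. By
Lemma~\ref{lem:datalog}, $\pred{goal}_p(\bar c)$ has a finite proof tree over
$I$, whose nodes are instances of rules of $\Pi$. Give each node, as its bag,
a private copy of the values of its rule instance. Then, for each non-root
node and each value of the fact derived there, identify the copy at that node
with the copy at its parent. Each node carries the copies of its source atoms.
Let $I^*$ be the set of all these atoms, and let $\bar c^*$ be the copy of
$\bar c$ at the root. We have obtained a proof tree of
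$\pred{goal}_p(\bar c^*)$ over $I^*$, and a match $f$ of $I^*$ in $I$ with
$f(\bar c^*)=\bar c$. In case (a) there are no pieces, so the proof tree is a
single node.

Now chase $I^*$ with $\Sigma'$. For each trigger add a node that carries the
atoms produced, with their values as its bag. Attach it to the root if it is
an s-t trigger in case (a), and otherwise to an earlier node carrying the
image of its guard. The bag of the parent contains all frontier values, so the
bags containing any value remain connected. We obtain a code of
$\chase_{\Sigma'}(I^*)$ that satisfies (i)--(iii), with $\bar a$ naming
$\bar c^*$. By (Ext), $f$ extends to a match of $\chase_{\Sigma'}(I^*)$ in
$I\cup J'$. Since $Q_p^n(\bar c)$ fails in $J'$, the query $Q_p^n(\bar c^*)$
fails in $\chase_{\Sigma'}(I^*)$. This proves the claim.

By Lemma~\ref{lem:eval}, the condition in the claim is decided by applying
Lemma~\ref{lem:bound} to $\mathcal P$, the state $\langle p,\bar a\rangle$ and
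$\mathcal B_{p,\bar a}$, for all $p$ and $\bar a$. It remains to estimate the
cost. The alphabet and all rule and transition tables have at most doubly
exponential size. The number of states of $\mathcal P$ is $2^{\poly(\ell)}$
times the number of patterns.

In case (a) there are $2^{\poly(\ell)}$ patterns, $\Pi$ consists of the rules
(R3), and the calls of $p$ are found by matching guards against $H_p$. The
total time is therefore doubly exponential. In case (b) there are
exponentially many pieces over $\ell$ values, and so doubly exponentially many
patterns. The calls and $\Pi$ are computed by testing which pieces over
$\var(H_p)$ hold in $C_p$. Each test is a query entailment problem for
$\Sigma_t$ on the instance $D_p$ of exponential size, and takes at most triply
exponential time. The same bound holds for Lemma~\ref{lem:bound}, and hence
for the whole procedure. \qed
\end{proof}

When all TGDs are LAV, the instances $I^*$ in this proof are the dummy
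instances of~\cite{CaTo13}. The homomorphism condition used in that paper is
strictly stronger than containment, but it can be decided as well.

\begin{proposition}\label{prop:hom}
In cases (a) and (b) of Theorem~\ref{thm:upper}, and within the same time
bounds, one can decide whether $U_M(I)\homo U_{M'}(I)$ for all source
instances $I$.
\end{proposition}

\begin{proof}
Extend the relations $Q_p^n$ on an instance, and the sets $L_n$ on a code, to
all ordinals $n$ by taking intersections at limits. They decrease to greatest
fixed points $Q_p^\infty$ and $L_\infty$. Preservation of $Q_p^n$ under
matches, claim $(*)$ and Lemma~\ref{lem:eval} extend by transfinite induction,
the limit steps being immediate. The relations $Q_p^\infty$
satisfy~(\ref{eq:Q}) with $\infty$ on both sides. With these relations as the
invariant, the top-down construction in Theorem~\ref{thm:char} never stops and
maps all of $U_M(I)$. Thus $U_M(I)\homo J'$ if and only if
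$Q_p^\infty(\bar c)$ holds in $J'$ whenever $p$ is enabled at $\bar c$ in $I$.

As in Theorem~\ref{thm:upper}, the property to be decided therefore fails if
and only if some $\mathcal B_{p,\bar a}$ accepts a code with
$(\varepsilon,\langle p,\bar a\rangle)\notin L_\infty$. By the usual fixed
point description of B\"uchi acceptance, $L_\infty$ is the set of positions
from which $\mathcal P$ accepts when it is read as an automaton whose B\"uchi
states are the marked states. We intersect its dual with
$\mathcal B_{p,\bar a}$ and test emptiness. \qed
\end{proof}

\begin{example}
Continue Example~\ref{ex:second} with $I=\{\pred{product}(c)\}$. Every
$Q_p^n(c)$ with $n$ finite holds in $U_{M'}(I)$, in accordance with
$M\subseteq M'$. On the other hand, $Q_p^\infty(c)$ asks for an infinite
backward chain and fails there. The tests of Theorem~\ref{thm:upper} and
Proposition~\ref{prop:hom} thus give different answers on these mappings.
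\end{example}

\subsection{Lower bounds}

Both bounds of Theorem~\ref{thm:upper} are optimal. In our reduction, $M$
generates the tape contents of a machine and $M'$ generates its stack. The
underlying game is of the kind used for simulation between finite-state and
pushdown systems~\cite{KuMa10}.

\begin{theorem}\label{thm:lower}
Let $\Sigma_{st}$, $\Sigma'_{st}$ and $\Sigma'_t$ be LAV. Deciding
$M\subseteq M'$ is \twoexp-hard for LAV $\Sigma_t$, and \threeexp-hard for
guarded $\Sigma_t$.
\end{theorem}

\begin{proof}
Ladner, Lipton and Stockmeyer~\cite{LaLS84} proved that alternating Turing
machines with an unbounded stack and work space $s(n)\ge\log n$ accept exactly
the languages in $\bigcup_c\mathrm{DTIME}(2^{2^{cs(n)}})$. Polynomial space
thus gives \twoexp, and exponential space gives \threeexp. Both classes are
closed under complement, so it suffices to reduce acceptance to
non-containment.

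\smallskip\noindent\emph{The machine.}
We build the input into the finite control and use the following normal form.
There is one binary tape of $m$ cells, initially all $0$, where $m$ is
polynomial in the first case and $m=2^k$ with $k$ polynomial in the second.
The machine starts in state $q_0$ on the first cell, with an empty binary
stack. A transition $(q,a,q',a',d,o)$ reads $a$ in state $q$, writes $a'$,
enters $q'$, moves by $d=\pm1$ without leaving the tape, and carries a stack
operation $o$. The \emph{results} of the operations on a stack $w$ are as
follows: $\op{skip}$ gives $w$; $\op{push}_b$ gives $wb$; $\op{split}$ gives
both $w0$ and $w1$; $\op{accept}$ has no results; and $\op{pop}_b$ gives $w'$
if $w=w'b$, and is \emph{blocked} otherwise.

A \emph{configuration} $\kappa$ consists of the state, the tape and the head
position. No pair $(\kappa,w)$ accepts within $0$ steps. It accepts within
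$n+1$ steps if there is a transition from $\kappa$ to some $\kappa'$ whose
operation is not blocked on $w$, such that $(\kappa',w')$ accepts within $n$
steps for every result $w'$. This normal form loses no generality. A universal
binary choice is a $\op{split}$ followed by a choice between $\op{pop}_0$ and
$\op{pop}_1$. Larger alphabets, including a bottom-of-stack marker, are coded
by blocks of bits.

Let $\mathcal T$ be the tree of all transition sequences from the initial
configuration, ignoring the stack, with edges labelled by operations. Let
$\mathcal G$ be the following graph on $\{0,1\}^*\cup\{\top\}$. It has an
$o$-edge from $w$ to each result of $o$ on $w$, an $o$-edge from $w$ to $\top$
if $o$ is blocked on $w$, and loops with all labels at $\top$. Every tree maps
to $\top$. By induction on $n$, the pair $(\kappa,w)$ therefore accepts within
$n$ steps if and only if the depth-$n$ tree of transitions from $\kappa$ has
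no label-preserving map to $\mathcal G$ that sends its root to $w$. So the
machine accepts if and only if some finite-depth truncation of $\mathcal T$
has no such map sending the root to the empty word.

\smallskip\noindent\emph{The mapping $M'$.}
The source has one unary predicate $\pred{start}$. The target has binary
predicates $\pred{word}$ and $e_o$, for each operation $o$, and polynomially
many \emph{auxiliary} predicates $R$, introduced below. Write $E_o(X,Y)$ for
$e_o(X,Y)\wedge\bigwedge_RR(X,Y,T,\dots,T)$. The TGDs of $M'$ are, for
$b\in\{0,1\}$,
\begin{align*}
\pred{start}(X)\ra{}&\exists T\ \pred{word}(X,T),\,E_{\op{pop}_0}(X,T),\,
  E_{\op{pop}_1}(X,T),\,\textstyle\bigwedge_oE_o(T,T)\\
\pred{word}(X,T)\ra{}&E_{\op{skip}}(X,X)\\
\pred{word}(X,T)\ra{}&\exists Y\ \pred{word}(Y,T),\,E_{\op{push}_b}(X,Y),\,
  E_{\op{split}}(X,Y),\\
&\phantom{\exists Y\ }E_{\op{pop}_b}(Y,X),\,E_{\op{pop}_{1-b}}(Y,T).
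\end{align*}
Let $I=\{\pred{start}(c)\}$. The $e_o$-atoms of $U_{M'}(I)$ form $\mathcal G$,
with $c$ as the empty word. Moreover, $R(u,u',\top,\dots,\top)$ holds for all
auxiliary $R$ whenever $u=u'$ or there is an edge from $u$ to $u'$.

We shall construct $M$ with the following two properties. First, the
$e_o$-atoms of $U_M(I)$ form $\mathcal T$, with root $c$. Second, every other
atom of $U_M(I)$ has the form $R(u,u',\bar b)$, where $R$ is auxiliary, $u$ is
a node of $\mathcal T$, $u'$ is $u$ or a child of $u$, and $\bar b$ is a tuple
over two further nulls. A map from a truncation of $\mathcal T$ to
$\mathcal G$ then extends to the auxiliary atoms over that truncation, by
sending these two nulls to $\top$. On an arbitrary source instance, both
chases are disjoint unions of copies of the chases of $I$. By
Lemma~\ref{lem:finite}, the machine accepts if and only if
$M\not\subseteq M'$.

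\smallskip\noindent\emph{The mapping $M$ for polynomial space.}
The variables $Z_0$ and $Z_1$ stand for the two bits. Write $R[X,Y;\bar V]$
for $R(X,Y,Z_0,Z_1,\bar V)$, and $R[X;\bar V]$ for $R[X,X;\bar V]$. Let
$\bar V$ be a tuple of distinct variables, let $\bar V^{i:b}$ be $\bar V$ with
$Z_b$ in place of its $i$-th entry, and let $\bar0=Z_0,\dots,Z_0$. With tuples
of length $m$, take
\begin{align*}
\pred{start}(X)&\ra\exists Z_0\exists Z_1\ \pred{conf}_{q_0,1}[X;\bar0]\\
\pred{conf}_{q,i}[X;\bar V^{i:a}]&\ra\exists Y\ e_o(X,Y),\,
  \pred{conf}_{q',i+d}[Y;\bar V^{i:a'}]
\end{align*}
for every transition $(q,a,q',a',d,o)$ and every $i$ with
$i,i+d\in\{1,\dots,m\}$. These TGDs are LAV. Each node carries one
$\pred{conf}$-atom, which spells out its configuration, and gets one child for
each applicable transition.

\smallskip\noindent\emph{The mapping $M$ for exponential space.}
Tuples now have length $k$ and are addresses of cells. For $d=+1$, let
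$(\bar A,\bar A')$ range over the $k$ pairs
\[
(V_1\cdots V_{r-1}Z_0Z_1\cdots Z_1,\ \ V_1\cdots V_{r-1}Z_1Z_0\cdots Z_0),
\qquad 1\le r\le k,
\]
and for $d=-1$ over the same pairs with the components exchanged. Every move
of the head instantiates exactly one pair. For all transitions
$(q,a,q',a',d,o)$, all such pairs, all $i,j\in\{1,\dots,k\}$ and all
$b\in\{0,1\}$, take
\begin{align*}
\pred{start}(X)\ra{}&\exists Z_0\exists Z_1\ \pred{head}_{q_0}[X;\bar0],\,
  \pred{init}[X;\bar0]\\
\pred{init}[X;\bar V]\ra{}&\pred{tape}_0[X;\bar V],\,
  \pred{init}[X;\bar V^{i:1}]\\
\pred{head}_q[X;\bar A],\,\pred{tape}_a[X;\bar A]\ra{}&\exists Y\ e_o(X,Y),\,
  \pred{step}[X,Y;\bar A],\\
&\phantom{\exists Y\ }\pred{head}_{q'}[Y;\bar A'],\,\pred{tape}_{a'}[Y;\bar A]\\
\pred{step}[X,Y;\bar V^{j:b}]\ra{}&\pred{copy}_j[X,Y;\bar V^{j:1-b}]\\
\pred{copy}_j[X,Y;\bar V]\ra{}&\pred{copy}_j[X,Y;\bar V^{i:b}]
  \qquad(i\ne j)\\
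\pred{copy}_j[X,Y;\bar V],\,\pred{tape}_b[X;\bar V]\ra{}&
  \pred{tape}_b[Y;\bar V].
\end{align*}
These TGDs are guarded and have polynomial size. The first two describe the
initial configuration at the root. The third creates one child for each
applicable transition, and sets its head position and the rewritten cell. On
the edge to that child, $\pred{copy}_j$ holds exactly for the addresses that
differ in bit $j$ from the address of the rewritten cell. The last TGD
therefore copies precisely the other cells. By induction on depth, every node
has one $\pred{head}$-atom and one $\pred{tape}$-atom per address, and these
describe its configuration. So $M$ has the two required properties. \qed
\end{proof}

Finally, the hypotheses of cases (a) and (b) cannot both be dropped. The
reason is that unguarded s-t TGDs in $M'$ can in effect hide predicates.

\begin{theorem}\label{thm:undec}
Containment is undecidable when $\Sigma_{st}$ is LAV, $\Sigma_t$ is guarded,
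$\Sigma'_{st}$ is full and $\Sigma'_t$ is empty.
\end{theorem}

\begin{proof}
The following \emph{triviality} problem is undecidable~\cite[Theorems~1
and~2]{JuLM22}. We are given schemas $\mathbf D$ and $\mathbf Q$ and a finite
set $\Theta$ of guarded TGDs, in which empty bodies are allowed. The question
is whether, for every finite null-free instance $I$ of $\mathbf D$, every
finite set of $\mathbf Q$-atoms of $\chase_\Theta(I)$ has a homomorphism to
$I$. For $I=\emptyset$ this says that no $\mathbf Q$-atom is generated, which
is decidable by query entailment. So the problem remains undecidable when $I$
ranges over nonempty instances.

Let $\Scht$ consist of the predicates of $\mathbf D$, $\mathbf Q$ and
$\Theta$, and let $\Sch$ be a disjoint copy of $\mathbf D$. Both mappings copy
each source relation to its counterpart in $\Scht$. The set $\Sigma_t$
consists of the TGDs of $\Theta$ with nonempty body. For every TGD of $\Theta$
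with empty body and head $\exists\bar Y\psi$, and every $r\in\Sch$, we add
$r(\bar X)\ra\exists\bar Y\psi$ to $\Sigma_{st}$. To $\Sigma'_{st}$ we add
full TGDs that fill every relation of $\Scht\setminus\mathbf Q$ with all
tuples of source values. Such a TGD has a separate source atom for each head
variable, and we include one for every choice of source predicates and
positions.

Let $I$ be nonempty, and identify it with its copy over $\mathbf D$. Then
$U_M(I)$ is homomorphically equivalent to $\chase_\Theta(I)$. A finite
$F\subseteq U_M(I)$ maps to $U_{M'}(I)$ if and only if its $\mathbf Q$-atoms
map to $I$, since the remaining nulls can be sent to any value of $I$. Also
$U_M(\emptyset)=\emptyset$. By Lemma~\ref{lem:finite}, $M\subseteq M'$ if and
only if $\Theta$ is trivial on nonempty instances. \qed
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:undec} together give
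our main result.

\begin{theorem}\label{thm:main}
For schema mappings given by constant-free TGDs of unbounded arity, with
frontier-guarded target TGDs, deciding $M\subseteq M'$ is
\begin{enumerate}
\item \twoexp-complete if the target TGDs of $M$ are LAV;
\item \threeexp-complete if the s-t TGDs of $M'$ are frontier-guarded;
\item undecidable if neither restriction is imposed.
\end{enumerate}
If all TGDs of both mappings are LAV, containment is \twoexp-complete and
equivalence is in \twoexp. If they are all guarded, or all frontier-guarded,
containment is \threeexp-complete and equivalence is in \threeexp.
\end{theorem}

\section{Conclusions and Open Problems}
\label{sec:concl}

We have shown that containment of LAV schema mappings is decidable whether or
not the chase terminates, as conjectured in~\cite{CaTo13}, and that
decidability extends to mappings whose TGDs are all frontier-guarded. In both
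cases the complexity bounds are tight. For LAV mappings the dummy instances
of~\cite{CaTo13} remain sufficient, but the homomorphism between two chases
has to be replaced by an infinite family of test queries. Comparison
with~\cite{JuLM22} shows that, for TGDs with one body atom, decidability
depends on whether queries may use the whole target schema.

Several questions remain.
\begin{enumerate}
\item[\textit{(1)}] Our lower bounds concern containment. We do not know
  whether equivalence is equally hard.
\item[\textit{(2)}] The reductions use predicates of unbounded arity and
  repeated variables. They do not settle the complexity for bounded arity, or
  for target inclusion dependencies.
\item[\textit{(3)}] We have not considered equality-generating dependencies.
  It would be useful to know which classes of keys can be added to the target.
\item[\textit{(4)}] A decidable equivalence test makes it possible to search
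  exhaustively for a smallest equivalent LAV or frontier-guarded mapping. A
  practical minimisation method is still missing.
\end{enumerate}

\end{document}
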